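# Expert Graphs: Certifying Consistency a Few Classes at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expert graph records the opinions of experts who each distinguish only a few of $n$ classes. The curl condition is necessary for such opinions to be consistent, but far from sufficient. We show that checking $k$ classes at a time is asymptotically sufficient, at a rate independent of $n$. For experts of any fixed arity, opinions that pass this check are within average distance $O(\sqrt{\log k/k})$ of consistent ones, which is optimal up to the logarithm. Our main result is a relative guarantee for complete graphs: the check determines the least disagreement between a ranking and any given opinions to within a factor $1+O(k^{-1/4}\log k)$. Hence Kemeny aggregation and feedback arc set in tournaments have polynomial-size linear programs with integrality gap $1+\varepsilon$. The same tools reduce the time needed to approximate these problems from $2^{\tilde O(\varepsilon^{-6})}\mathrm{poly}(n)$ to $2^{\tilde O(\varepsilon^{-2})}\mathrm{poly}(n)$.

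## I. Introduction

Specialists are easy to check one at a time and hard to check together. Suppose a hospital owns one classifier for each pair among $n$ diagnoses. An auditor wants to know whether all of their reports could come from a single uncertain picture of the patient. Mazaheri, Jain and Bruck [1] call such a network an *expert graph*. They give a necessary test, the curl condition, which on a complete network amounts to checking every triple of diagnoses.

This test can be badly fooled. Let each classifier toss a coin and give probability $.6$ to the winner. Every triple passes. Yet for large $n$, no ranking agrees with noticeably more than half of the tosses, so the reports must move by about $.1$ on average to become an expert graph. Exact testing is NP-hard. The natural compromise is to audit every set of $k$ diagnoses.

A useful audit must also handle easy patients, for whom nearly all classifiers agree. Their total disagreement can be far below $n^2$, and an error of $\varepsilon n^2$ would hide it entirely. We therefore also ask for an error proportional to the disagreement itself.

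This paper shows that audits of bounded size meet both demands. The worst cases for complete graphs are as follows.

| Classes audited together | Average repair after passing | True disagreement / certified disagreement |
|---|---|---|
| $3$ (curl condition) | at least $1/6-o(1)$ | between $3/2$ and $2.127$ [5], [6] |
| $k$, upper bound | $O(\sqrt{\log k/k})$ | $1+O(k^{-1/4}\log k)$ |
| $k$, lower bound | $\Omega(k^{-1/2})$ | $1+\Omega(k^{-1/2})$ |

The repair bounds extend to the nonbinary experts proposed as future work in [1].

### A. Related work

Up to closure, expert graphs form the linear ordering polytope [1], [2], whose description is an old problem in choice theory [3]. Facets of its small instances have been used as cutting planes [4]. For complete graphs, triangle inequalities give a constant factor [5], [6]. We know of no earlier polynomial-size relaxation with factor $1+\varepsilon$. Completeness matters: on general digraphs, local constraints leave a factor approaching $2$ for maximum acyclic subgraph [7], and hence an unbounded factor for disagreement.

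Kenyon-Mathieu and Schudy [8] gave a combinatorial approximation scheme for tournaments. Its running time, $2^{\tilde O(\varepsilon^{-6})}\mathrm{poly}(n)$, is the best we know of. Time $2^{\tilde O(\varepsilon^{-2})}\mathrm{poly}(n)$ was known for additive error $\varepsilon n^2$ [9]. Our recursion, with random cuts and a density threshold, comes from [8]. The analysis there compares positions in two rankings. A fractional solution has no positions, and Lemmas 6 and 7 supply the replacement. Our displacement bound and its use in dynamic programming adapt ideas of Karpinski and Schudy [10].

For dense Max-Cut, sampling theorems yield additive bounds on linear programs [11]. Such theorems appear in [12], [13], and the latter uses the contraction principle as we do. Bei and Wu [14] recently obtained sample size $O(\varepsilon^{-2})$ for constraint problems over fixed alphabets; see also [15], [16]. Theorem 2(a) is a counterpart for rankings, where the number of positions is unbounded. Our lower bounds follow Alon [17].

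### B. Paper outline

- Section II defines expert hypergraphs and local consistency.
- Section III bounds the absolute error of a local audit.
- Section IV proves the relative guarantee.
- Section V gives the faster approximation scheme.
- Section VI applies the results to synthetic experts.
- Section VII concludes. Two technical lemmas are proved in the Appendix.

## II. The framework

### A. Notation

- $[n]=\{1,\dots,n\}$ is the set of classes.
- $\mathbb 1[\cdot]$ is an indicator, and $a^+=\max(a,0)$ coordinatewise.
- $\mathrm{TV}$ is total variation distance.
- Logarithms are natural. Constants are absolute, except that $O_r$ and $\Omega_r$ may depend on $r$.

### B. Expert hypergraphs

**Definition 1.** An $r$-ary **opinion system** is a family $E$ of $r$-subsets of $[n]$, called experts, with a distribution $f(e,\cdot)$ on each $e\in E$. It is **complete** if $E$ contains every $r$-subset. It is an **expert hypergraph** if
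$$f(e,i)=\sum_u d(u)\,\frac{p_u^{(i)}}{\sum_{j\in e}p_u^{(j)}}$$
for a distribution $d$ on finitely many states and positive vectors $\mathbf p_u$.

A ranking defines a system in which each expert chooses its first-ranked class. The following fact is standard, and [1] treats the case $r=2$.

**Observation 1.** *The closure of the set of expert hypergraphs is the convex hull of the systems defined by rankings.*

Indeed, sorting independent exponential variables with rates $p_u^{(i)}$ realizes the opinions of state $u$. Conversely, $p^{(i)}\propto t^{-\mathrm{rank}(i)}$ approaches any given ranking as $t\to\infty$.

**Definition 2.** A system is **consistent** if it lies in this convex hull. It is **$k$-consistent** if, for every $S$ with $|S|\le k$, the experts contained in $S$ form a consistent system. We put
$$\mathrm{dist}(f)=\min_{g\text{ consistent}}\ \sum_{e\in E}\mathrm{TV}\big(f(e,\cdot),g(e,\cdot)\big).$$

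For binary systems we write $x_{ij}=x(\{i,j\},i)$, so $x_{ij}+x_{ji}=1$. A complete $3$-consistent system satisfies the nonstrict curl condition
$$x_{ij}\le x_{im}+x_{mj}.\tag{1}$$

### C. Disagreement

**Definition 3.** Let $w$ be any complete binary system, consistent or not. The **cost** of a complete binary system $x$ is
$$\mathrm{cost}(x)=\sum_{i\ne j}w_{ij}x_{ji}.$$
Let $\mathrm{opt}$ be the least cost of a ranking. For $k\ge3$, let $\varepsilon_k$ be the least number such that
$$\mathrm{opt}\le(1+\varepsilon_k)\,\mathrm{cost}(x)$$
for all $n$, all $w$ and all complete $k$-consistent $x$.

By linearity, $\mathrm{opt}$ is also the least cost of a consistent system. If $w$ takes values in $\{0,1\}$, it is both $\mathrm{dist}(w)$ and the size of a minimum feedback arc set. If $w$ comes from ballots, it is the normalized Kemeny score. The rounding theorem of [5] states that (1) implies $\mathrm{opt}\le\frac52\mathrm{cost}(x)$, so $\varepsilon_k\le3/2$.

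## III. Absolute error

**Theorem 2.** *Let $k\ge r\ge2$.*

*(a) Every $k$-consistent $r$-ary system on $n$ classes has $\mathrm{dist}(f)=O_r\big(n^r\sqrt{\log k/k}\big)$.*

*(b) For arbitrarily large $n$, some such system has $\mathrm{dist}(f)=\Omega_r(n^r/\sqrt k)$.*

### A. Thinning

Our basic step discards about half of the classes. We state it with weights and restricted positions, which later sections need.

**Definition 4.** A **placement problem** has $N\ge2$ classes partitioned into groups. Each group $G$ has a weight $\omega_G>0$ and a finite nonempty interval $J_G$ of integer slots, both inherited by its members. There is a family $E$ of $r$-sets with payoffs $c_e:e\to[-1,1]$.

A **placement** assigns each class a slot in its interval. It ranks the classes by slot, breaking ties by index. Its **value** is
$$\sum_{e\in E}c_e(\text{first class of }e)\prod_{i\in e}\omega_i .$$
The **degree** $d_G$ is the sum of $\prod_{j\in D}\omega_j$ over the $(r-1)$-sets $D$ such that $D\cup\{i\}\in E$ for some $i\in G$.

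To **thin** a group, draw independent uniform signs $\sigma_i$ for its members. Double the weights of those with $\sigma_i=1$ and delete the others.

**Lemma 3.** *Thin every group in a family $\mathcal G$. There is a function $Z(\sigma)\ge0$ with*
$$\mathbb E Z=O_r\Big(\sqrt{\log N}\sum_{G\in\mathcal G}\omega_Gd_G\sqrt{|G|}\Big)$$
*such that any placement of the thinned problem, of value $V$, yields a placement of the original problem of value at least $V-Z(\sigma)$.*

*If $r=2$, the total weight is $W$ and $\zeta>0$, then value at least $V-Z(\sigma)-N\zeta$ is reached by a local search making $O(W^2/\zeta)$ single-class moves.*

The proof is in Appendix A.

### B. The upper bound

*Proof of Theorem 2(a).* We have
$$\mathrm{TV}\big(f(e,\cdot),g(e,\cdot)\big)=\max_{a_e\in[0,1]^e}\sum_{i\in e} a_e(i)\big(f(e,i)-g(e,i)\big).$$
By the minimax theorem, one choice of $(a_e)$ makes the sum of these linear expressions at least $\mathrm{dist}(f)$ for every consistent $g$. Put
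$$c_e(i)=a_e(i)-\sum_{j\in e}a_e(j)f(e,j).$$
Let $Q(T)$ be the maximum of $\sum_{e\subseteq T}c_e(\text{first class of }e)$ over rankings of $T$. Then $Q([n])\le-\mathrm{dist}(f)$. If $|T|\le k$, a random ranking realizing $f$ on $T$ has expected payoff zero, so $Q(T)\ge0$.

Suppose $|T|=N>k$. Apply Lemma 3 to a single group with weight $1$ and slots $[N]$. At most half of the classes survive with probability at least $1/2$, so this happens for some $\sigma$ with $Z\le2\,\mathbb EZ$. We obtain $S\subseteq T$ with $|S|\le N/2$ and
$$Q(T)\ge 2^rQ(S)-O_r\big(N^{r-1/2}\sqrt{\log N}\big).$$
Iterate from $[n]$ until at most $k$ classes remain. With $n_m=n/2^m$,
$$\mathrm{dist}(f)\le O_r(n^r)\sum_{m:\,n_m>k}\sqrt{\frac{\log n_m}{n_m}}=O_r\Big(n^r\sqrt{\frac{\log k}k}\Big).\qquad\blacksquare$$

### C. The lower bound

Set $\eta=1/(12\sqrt k)$. The next lemma is a form of the argument in [17].

**Lemma 4.** *A complete binary system on at most $k$ classes with all $|f_{ij}-\frac12|\le\eta$ is consistent.*

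*Proof.* Let $a$ be an antisymmetric matrix and $\|a\|=\sum_{i<j}|a_{ij}|$. By separation, it suffices to find a ranking with $\sum_{i\text{ before }j}a_{ij}\ge2\eta\|a\|$.

Choose a uniformly random set $R$ and put $s_i=\sum_{j\in R}a_{ij}$. This variable is independent of whether $i\in R$. Symmetry, Khintchine's inequality and Cauchy–Schwarz give $\mathbb E|s_i|\ge\sum_j|a_{ij}|/(2\sqrt{2k})$. Thus some $R$ has $\sum_{i\notin R}|s_i|\ge\|a\|/(2\sqrt{2k})$. Keeping the classes of one sign gives $X$ disjoint from $R$ with
$$\Big|\sum_{i\in X}s_i\Big|\ge\frac{\|a\|}{4\sqrt{2k}}\ge2\eta\|a\|.$$
Place $X$ and $R$ as adjacent blocks in the favorable order. Put all other classes before or after both, according to a fair coin. Shuffle each of the three blocks uniformly. All other terms have mean zero. $\blacksquare$

*Proof of Theorem 2(b).* By Hoeffding's inequality and a union bound, some tournament on $n$ classes agrees with every ranking on $(\frac12+o(1))\binom n2$ arcs. Set $f_{ij}=\frac12+\eta$ on each arc $i\to j$. Lemma 4 makes $f$ $k$-consistent. Summing $f_{ij}-g_{ij}$ over the arcs gives $\mathrm{dist}(f)\ge(\eta-o(1))\binom n2$.

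For $r>2$, add $n$ dummy classes. Extend each pair by every set of $r-2$ dummies, giving the dummies probability zero. Ranking dummies last shows $k$-consistency. Class $i$ can be first in such an expert only if it precedes $j$, so the same summation gives $\mathrm{dist}(f)\ge(\eta-o(1))\binom n2\binom n{r-2}$. $\blacksquare$

## IV. Relative error

**Theorem 5.** *For all $k\ge3$,*
$$\frac1{6\sqrt k}\le\varepsilon_k\le O\Big(\frac{\log k}{k^{1/4}}\Big).$$

Subsection A uses the curl condition to split sets with little disagreement. Subsection B uses $k$-consistency on the sets that remain.

Fix $w$ and a complete $x$ satisfying (1). For a set $I$, let $\mathrm{cost}(x,I)$ and $\mathrm{opt}(I)$ count only pairs inside $I$. For a ranking $\tau$ of $I$, define
$$\mathrm{ex}(\tau)=\mathrm{cost}(\tau)-\mathrm{cost}(x,I),\qquad \mathrm{gap}(I)=\mathrm{opt}(I)-\mathrm{cost}(x,I).$$

Number the classes according to a **reference ranking**. For $i<j$, put $b_{ij}=w_{ji}$ and $y_{ij}=x_{ji}$, and extend both symmetrically with zero diagonal. On this pair the reference pays $b_{ij}$, while $x$ pays $b_{ij}+(1-2b_{ij})y_{ij}$. Let
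$$B(I)=\sum_{\{i,j\}\subseteq I}b_{ij},\qquad A(I)=B(I)+\mathrm{cost}(x,I).$$
Since $y\le2b+(1-2b)y$ for $b,y\in[0,1]$,
$$\sum_{\{i,j\}\subseteq I}y_{ij}\le A(I).\tag{2}$$

### A. Cutting sparse sets

**Lemma 6.** *Let $\tau$ rank $I$ and let $v\notin I$. Inserting $v$ at its cheapest position increases $\mathrm{ex}$ by at most $2\sqrt{\mathrm{cost}(\tau)+\mathrm{cost}(x,I)}$.*

*Proof.* Use $\tau$ as the reference on $I$ for this proof, and put $q_j=x_{jv}$. By (1), $q_j-q_i\le y_{ij}$ whenever $i<j$.

Draw $\theta$ uniformly from $[0,1]$ and form the word $s_j=\mathbb 1[q_j>\theta]$. Suppose it has $t$ ones, and $d$ zeros among its first $t$ letters. It differs from $1^t0^{|I|-t}$ in $2d$ places, and at least $d^2$ pairs $i<j$ have $s_i=0$ and $s_j=1$. By (2),
$$\mathbb E d^2\le\sum_{i<j}(q_j-q_i)^+\le\mathrm{cost}(\tau)+\mathrm{cost}(x,I).$$
Insert $v$ after the first $t$ classes. The cost at $v$ is an affine function of the word recording its predecessors, with coefficients in $[-1,1]$. Since $\mathbb Es=q$, the expected cost at $v$ exceeds that of $x$ by at most $2\,\mathbb Ed$. $\blacksquare$

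**Lemma 7.** *Let $I$ have $N\ge2$ classes, renumbered $1,\dots,N$ in reference order. For each integer $p\in[N/4,3N/4]$ there are sets $I_1\subseteq\{1,\dots,p\}$ and $I_2\subseteq\{p+1,\dots,N\}$ and a number $L_p$ with these properties.*

1. *Any rankings $\tau_1,\tau_2$ of $I_1,I_2$ can be turned into a ranking $\tau$ of $I$ with $\mathrm{ex}(\tau)\le\mathrm{ex}(\tau_1)+\mathrm{ex}(\tau_2)+L_p$.*
2. *The average of $L_p$ is $O(A(I)^{3/2}/N)$.*
3. *The sets and $\tau$ are computable in polynomial time without knowing $x$.*

*Proof.* Write $A=A(I)$, $B=B(I)$, $b_i=\sum_{j\in I}b_{ij}$ and $\beta=\sqrt{2B}$. Fix a total order $\succ$ such that $i\succ j$ implies $b_i\ge b_j$. If $b_j>0$, at most $2B/b_j$ classes satisfy $i\succ j$. The following sum is also at most $b_j$, so
$$\sum_{i\succ j}b_{ij}\le\beta\quad\text{for every }j.\tag{3}$$

*Heavy classes.* Cut between $p$ and $p+1$. The **depth** of $j$ is $j-p$ on the right and $p+1-j$ on the left. Call $i$ **heavy** if, for some integer $t\ge1$, the sum of $b_{ij}$ over classes $j$ of depth at most $t$ on the opposite side exceeds $t/64$. Let $H_p$ be the set of heavy classes, and let $I_1,I_2$ be the two sides without $H_p$.

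Fix $i$ and consider the cuts $p\ge i$ at which it is heavy. Take the smallest, with witness $t$, discard the cuts $p,\dots,p+t-1$, and repeat. The intervals $(p,p+t]$ obtained are disjoint, so there are at most $64\sum_{j>i}b_{ij}$ such cuts. Cuts $p<i$ are symmetric. Hence
$$\sum_p|H_p|\le128B.\tag{4}$$

*Building $\tau$.* Let $X$ be the set of pairs between $I_1$ and $I_2$. The concatenation of $\tau_1$ and $\tau_2$ has excess
$$\mathrm{ex}(\tau_1)+\mathrm{ex}(\tau_2)+\sum_X(2b_{ij}-1)y_{ij}.$$
Insert the heavy classes one at a time. Before each insertion, replace the current ranking by the reference ranking of the same set if that is cheaper. By Lemma 6, the insertions add at most $2\sqrt A\,|H_p|$.

*Crossing pairs.* Draw $\xi$ uniformly from $[\frac14,\frac12]$. For a class $j$ of depth $\ell$, let $m(j)$ be the class of depth $\lceil\xi\ell\rceil$ on the same side. For each pair in $X$, named so that $i\succ j$, condition (1) gives $y_{ij}\le y_{i,m(j)}+y_{m(j),j}$. Taking expectations and using (3),
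$$\sum_Xb_{ij}y_{ij}\le\sum_{i,m}\lambda(i,m)\,y_{im}+\beta M_p,$$
where
$$\lambda(i,m)=\sum_{j:\ \{i,j\}\in X,\ i\succ j}b_{ij}\Pr[m(j)=m],\qquad M_p=\sum_{j\in I}\mathbb E\,y_{m(j),j}.$$

Suppose $m$ has depth $s$. Then $\Pr[m(j)=m]$ vanishes unless $j$ is on the same side with $s\le\ell\le4s$, and it is at most $4/\ell\le4/s$. The definition of heaviness and (3) give, respectively,
$$\lambda(i,m)\le\frac4s\cdot\frac{4s}{64}=\frac14,\qquad\sum_i\lambda(i,m)\le16\beta.$$
A pair in $X$ therefore receives total coefficient at most $1/2$ from its two orientations. The remaining terms have $m\in H_p$ and total at most $16\beta|H_p|$. We conclude that
$$\sum_X(2b_{ij}-1)y_{ij}\le32\beta|H_p|+2\beta M_p.$$
So we may take $L_p=(2\sqrt A+32\beta)|H_p|+2\beta M_p$.

*Averaging.* Fix $j$ and $\xi$. The class $m(j)$ lies $\lfloor(1-\xi)\ell\rfloor$ steps from $j$ toward the cut. As $p$ varies, each class other than $j$ occurs at most twice. By (2), $\sum_pM_p\le4A$. Together with (4), this gives $\sum_pL_p=O(A^{3/2})$. There are at least $N/3$ permitted cuts. $\blacksquare$

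These losses do not accumulate with the depth of a recursion.

**Lemma 8.** *Let $A(I)$ be any sum of nonnegative weights over pairs in $I$, and let $\rho>0$. Starting from $[n]$, split each set with $0<A(I)<\rho|I|^2$ as in Lemma 7, using any permitted cuts. Then*
$$\sum_{I\text{ split}}\frac{A(I)^{3/2}}{|I|}\le22\sqrt\rho\,A([n]).$$

*Proof.* Each split satisfies $|I_1|^2+|I_2|^2\le\frac58|I|^2$. The squared sizes of a set $J$ and all its descendants thus total at most $\frac83|J|^2$.

Give a split set type $j\ge0$ if $\rho4^{-j-1}\le A(I)/|I|^2<\rho4^{-j}$. If $J$ has type $j$, the sets of type $j$ in its subtree have total $A$ at most $\frac{32}3A(J)$. The topmost sets of type $j$ are disjoint. Type $j$ therefore contributes at most $\frac{32}3\sqrt\rho\,2^{-j}A([n])$. Sum over $j$. $\blacksquare$

### B. Dense sets

To thin with small loss, we first confine each class to a short interval. Renumber a set $I$ as $[N]$ in reference order, and take a real number $s_0\ge\max(1,B(I)/N)$. Call $S\subseteq I$ **thick** if every run of $\ell\ge s_0$ consecutive classes contains at least $\ell/4$ members of $S$. Put $\Lambda=\log(2+N/s_0)$.

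**Lemma 9.** *One can compute in polynomial time a partition of $I$ into groups with intervals $J_G\supseteq G$ such that the following hold. Here $\Delta_G$ counts the classes whose intervals meet $J_G$.*

1. *Every optimal ranking of a thick set, including $I$ itself, is realized by a placement.*
2. *There are $O(N/s_0+\Lambda)$ groups, and each slot lies in the intervals of $O(\Lambda)$ groups.*
3. $\sum_G|G|\Delta_G=O(Ns_0\Lambda)$ *and* $\sum_G\Delta_G=O(N\Lambda)$.

The proof is in Appendix B. These groups define a binary placement problem $\mathcal P(I)$ with unit weights. Its family $E$ consists of the pairs whose intervals meet. For $i<j$, the payoff is $0$ if $i$ is first and $2b_{ij}-1$ otherwise. Pairs outside $E$ always follow the reference order. A placement of $S\subseteq I$ giving the ranking $\tau$ thus has value $B(S)-\mathrm{cost}(\tau)$. Also $d_G\le\Delta_G$.

**Lemma 10.** *If $x$ is $k$-consistent and $|I|=N$, then*
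$$\mathrm{gap}(I)\le O(\log^2k)\Big(N\sqrt{\frac{A(I)}k}+\frac{N^2}k\Big).$$

*Proof.* If $N\le k$, then $x$ is a mixture of rankings on $I$ and $\mathrm{gap}(I)\le0$. Otherwise write $A=A(I)$ and take $s_0=B(I)/N+50\log N$. Thin all groups of $\mathcal P(I)$, leaving a uniformly random set $S$. Lemmas 3 and 9 with Cauchy–Schwarz give
$$\mathbb EZ=O\big(N\Lambda\sqrt{s_0\log N}\big)=O(\log^2N)\big(\sqrt{NA}+N\big).$$

For pair weights $g_{ij}\in[0,1]$, let $g(\cdot)$ denote their total on a set. Then
$$4g(S)-g(I)=\sum_i\sigma_i\sum_jg_{ij}+\sum_{i<j}\sigma_i\sigma_jg_{ij}$$
has second moment at most $3Ng(I)$. Each of the following events has probability at least $.9$:

- $S$ is thick, since failure has probability at most $N^2e^{-s_0/8}$.
- $Z\le10\,\mathbb EZ$.
- $|4B(S)-B(I)|\le6\sqrt{NA}$.
- $|4\,\mathrm{cost}(x,S)-\mathrm{cost}(x,I)|\le6\sqrt{NA}$.

Since $|S|\le N/2$ with probability at least $1/2$, some $S$ has all five properties. Lemmas 3 and 9 then give
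$$4\big(B(S)-\mathrm{opt}(S)\big)\le B(I)-\mathrm{opt}(I)+Z.$$
Consequently,
$$\mathrm{gap}(I)\le4\,\mathrm{gap}(S)+O(\log^2N)\big(\sqrt{NA}+N\big),\qquad4A(S)\le A+12\sqrt{NA}.$$

Iterate to obtain $I=T_0\supseteq T_1\supseteq\cdots$ with $|T_m|\le N_m=N/2^m$, stopping at a set of size at most $k$. Put $\alpha_m=A(T_m)/N_m^2$. Then $\sqrt{\alpha_{m+1}}\le\sqrt{\alpha_m}+6/\sqrt{N_m}$, so $\sqrt{\alpha_m}\le\sqrt{\alpha_0}+O(k^{-1/2})$ throughout. The last set has nonpositive gap. Summing over the steps, all of which have $N_m>k$,
$$\frac{\mathrm{gap}(I)}{N^2}\le\sum_mO(\log^2N_m)\Big(\sqrt{\frac{\alpha_m}{N_m}}+\frac1{N_m}\Big)=O(\log^2k)\Big(\sqrt{\frac{\alpha_0}k}+\frac1k\Big).\qquad\blacksquare$$

*Proof of Theorem 5.* Let $x$ be $k$-consistent and choose an optimal reference ranking, so that $A([n])=\mathrm{opt}+\mathrm{cost}(x)$. Run the recursion of Lemma 8 with $\rho=k^{-1/2}\log^2k$, always choosing a cut that minimizes $L_p$. Applying Lemma 7 to optimal rankings of $I_1,I_2$ gives
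$$\mathrm{gap}(I)\le\mathrm{gap}(I_1)+\mathrm{gap}(I_2)+O\big(A(I)^{3/2}/|I|\big).$$
A leaf with $A(I)=0$ has gap zero. Every other leaf has $A(I)\ge\rho|I|^2$, so Lemma 10 bounds its gap by $O(\sqrt\rho)A(I)$. The leaves are disjoint. With Lemma 8 we obtain
$$\mathrm{opt}-\mathrm{cost}(x)\le\theta\big(\mathrm{opt}+\mathrm{cost}(x)\big),\qquad\theta=O(k^{-1/4}\log k).$$
If $\theta\le1/2$, this gives $\varepsilon_k\le4\theta$. Otherwise $\varepsilon_k\le3/2<4\theta$.

For the lower bound, let $w$ be the tournament from Theorem 2(b), and let $x$ be the binary system built there. Then $\mathrm{opt}=(\frac12-o(1))\binom n2$ and $\mathrm{cost}(x)=(\frac12-\eta)\binom n2$, so $\varepsilon_k\ge2\eta$. $\blacksquare$

### C. Implications

**Corollary 11.** *For $0<\varepsilon<1/2$, Kemeny aggregation and weighted feedback arc set in tournaments have a linear programming relaxation of size $n^{O(\varepsilon^{-4}\log^4(1/\varepsilon))}$ with integrality gap at most $1+\varepsilon$. Its constraints do not depend on $w$.*

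*Proof.* Choose $k$ with $\varepsilon_k\le\varepsilon$. For every set of at most $k$ classes, introduce a distribution on its rankings whose pairwise marginals equal $x$. $\blacksquare$

Theorem 5 also shows that confident experts contribute little to the repair bound. In particular, if only $M$ experts express any doubt, a repair of $\varepsilon_kM$ suffices, however large $n$ is.

**Corollary 12.** *Let $k\ge3$, let $x$ be complete, binary and $k$-consistent, and put $u_{ij}=\min(x_{ij},x_{ji})$. Then*
$$\mathrm{dist}(x)\le\sum_{i<j}\min(4u_{ij},\varepsilon_k).$$

*Proof.* Call a pair confident if $4u_{ij}<\varepsilon_k$. Let $U$ be the total of $u_{ij}$ over confident pairs, and let $M$ count the other pairs. Let $w$ range over the systems that equal the nearest $0/1$ rounding of $x$ on confident pairs. Each has $\mathrm{cost}(x)\le U+M$.

A pair contributes $(1-2w_{ij})(g_{ij}-x_{ij})$ to $\mathrm{cost}(g)-\mathrm{cost}(x)$. On a confident pair this is at least $|g_{ij}-x_{ij}|-2u_{ij}$. On any other pair its maximum over $w_{ij}$ is $|g_{ij}-x_{ij}|$. The minimax theorem gives
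$$\mathrm{dist}(x)\le2U+\max_w\big(\mathrm{opt}-\mathrm{cost}(x)\big)\le2U+\varepsilon_k(U+M)\le4U+\varepsilon_kM.\qquad\blacksquare$$

## V. Computing a consensus ranking

**Theorem 13.** *Given a rational complete binary system $w$ and $0<\varepsilon<1/2$, a randomized algorithm finds a ranking of expected cost at most $(1+\varepsilon)\,\mathrm{opt}$. Its running time is $2^{O(\varepsilon^{-2}\log^4(1/\varepsilon))}$ times a polynomial in the input size.*

*Proof.* Sorting by decreasing $\sum_jw_{ij}$ gives a ranking of cost at most $5\,\mathrm{opt}$ [18]. Use it as the reference. After rescaling $\varepsilon$, it suffices to achieve expected error $O(\varepsilon B([n]))$.

*Reduction to dense sets.* Recursively split each set with $0<B(I)<\varepsilon^2|I|^2$ at a uniformly random permitted cut. To analyze one split, apply Lemma 7 with $x$ an optimal ranking of $I$. Then $A(I)\le2B(I)$ and $\mathrm{cost}(x,I_j)\ge\mathrm{opt}(I_j)$. The expected error on $I$ thus exceeds that of its children by at most $O(B(I)^{3/2}/|I|)$. Lemma 8, applied to $B$, bounds the total of these terms by $O(\varepsilon B([n]))$. On a leaf with $B(I)=0$, return the reference ranking.

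It remains to achieve error $O(\varepsilon B)$ on a leaf with $N$ classes and $B=B(I)\ge\varepsilon^2N^2$. If $N\le\varepsilon^{-2}$, solve it exactly by dynamic programming over subsets. Otherwise form $\mathcal P(I)$ with $s_0=B/N$. Its optimal value is $B-\mathrm{opt}(I)$. It has $g=O(\varepsilon^{-2})$ groups, and $\Lambda=O(\log(1/\varepsilon))$.

*The algorithm on a leaf.* Put $K=\lceil\varepsilon^{-2}\log^3(1/\varepsilon)\rceil$.

1. While some group has more than $K$ members, thin a largest group. If more than half would survive, negate all the signs.
2. Solve the final placement problem exactly.
3. Undo the thinnings in reverse order, using the local search of Lemma 3 with $\zeta=\varepsilon^3$.

*Error.* Negating signs at most doubles the expectation of any nonnegative variable. It also ensures that no group's total weight increases. Suppose a group of original size $n_G$ is thinned when it has $m$ members. Then $\omega_G\le n_G/m$ and $d_G\le\Delta_G$, and at most $gm$ classes remain. Conditionally on the earlier steps, the loss $Z$ for undoing this step has expectation
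$$O\Big(n_G\Delta_G\sqrt{\log(gm)/m}\Big).\tag{5}$$

Thinning may also reduce the optimal value. The value of a fixed optimal placement changes by a polynomial of degree two in the signs. This polynomial has no constant term, linear coefficients at most $\omega_G\Delta_G$ and quadratic coefficients at most $\omega_G^2$ in absolute value. Since $m\omega_G\le\Delta_G$, its second moment under uniform signs is at most $2m\omega_G^2\Delta_G^2$. Its expected absolute value is therefore also bounded by (5).

The sizes $m>K$ at which a given group is thinned at least halve each time. By Lemma 9, the terms (5) total
$$O\Big(\sqrt{\log(gK)/K}\,\sum_Gn_G\Delta_G\Big)=O\Big(B\Lambda\sqrt{\log(gK)/K}\Big)=O(\varepsilon B).$$
There are at most $N$ thinnings, so the local search tolerances add at most $N^2\zeta\le\varepsilon B$.

*Time.* Only step 2 is not polynomial in the input size and $1/\varepsilon$. Scan the pairs (slot, class) lexicographically, deciding whether to place the class in that slot. When a class is placed, collect the payoffs of its pairs with unplaced classes. Classes whose intervals have ended must be placed, and those whose intervals have not begun are unplaced. The state is thus a subset of the $O(K\Lambda)$ classes whose intervals contain the current slot. This gives $2^{O(K\Lambda)}$ states per step. $\blacksquare$

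## VI. Synthetic experts

Given an incomplete system and a missing expert $e_0$, consider the opinions assigned to $e_0$ by complete $k$-consistent extensions. They form a polytope described by a linear program of size $n^{O(k)}$. This polytope shrinks as $k$ grows and contains every opinion allowed by a consistent extension. For binary experts, $k=3$ imposes the curl condition used in [1].

Theorem 2 shows that each such extension is nearly consistent as a whole. An average over all experts could still conceal a large error at $e_0$. The next result controls $e_0$ and the experts overlapping it separately.

**Corollary 14.** *Let $x$ be a complete $k$-consistent $r$-ary system with $k\ge r$, and fix an expert $e_0$. There is a consistent $g$ such that, for every $D\subseteq e_0$,*
$$\sum_{e:\ e\cap e_0=D}\mathrm{TV}\big(x(e,\cdot),g(e,\cdot)\big)=O_r\Big(n^{r-|D|}\sqrt{\log k/k}\Big).$$
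*In particular, the error at $e_0$ is $O_r(\sqrt{\log k/k})$.*

*Proof.* Replace each class of $e_0$ by $n$ copies. Replace each expert $e$ by its $n^{|e\cap e_0|}$ copies, with the same opinion. Keeping copies adjacent in local rankings shows that the new system is $k$-consistent. It has at most $(r+1)n$ classes, so Theorem 2 repairs it with total error $O_r(n^r\sqrt{\log k/k})$.

Retain one uniformly random copy of each class of $e_0$, and let $g$ be the restricted repair. The expectation of
$$\sum_en^{|e\cap e_0|}\,\mathrm{TV}\big(x(e,\cdot),g(e,\cdot)\big)$$
equals that total error. Choose an outcome no larger than the expectation. $\blacksquare$

## VII. Conclusion

Consistency on small sets of classes implies approximate consistency of an entire expert hypergraph. On complete graphs, it also certifies the best consensus ranking to any fixed relative accuracy. Thus, for these objectives, inequalities on boundedly many classes nearly describe the linear ordering polytope.

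Three questions remain open. The bounds in Theorem 2 differ by a factor $\sqrt{\log k}$. The exponent in Theorem 5 lies between $1/4$ and $1/2$, and we have not determined it. Finally, the relative guarantee is proved only for binary experts.

## Appendix

### A. Proof of Lemma 3

For bounded $\mathcal A\subseteq\mathbb R^m$, let $\mathcal R(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\sigma\cdot a$, with $\sigma$ a uniform sign vector. This quantity is additive under Minkowski sums and unchanged by taking convex hulls. We use two standard facts [19]:

- Contraction: $\mathcal R(\{a^+:a\in\mathcal A\})\le\mathcal R(\mathcal A)$.
- For finite $\mathcal A$, $\mathcal R(\mathcal A)\le\max_{a\in\mathcal A}\|a\|_2\sqrt{2\log|\mathcal A|}$.

Let $\mathcal K\subseteq\mathbb R^m$ be compact and convex, with $0\in\mathcal K$. Call a finite sequence of vectors $h(t)$ **admissible** if its first term lies in $\mathcal K$ and $h(t+1)-h(t)\in\beta_t\mathcal K$, where $\beta_t\ge0$ and $\sum_t\beta_t\le1$.

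**Lemma 15.** *The set $\mathcal M$ of coordinatewise maxima of admissible sequences satisfies $\mathcal R(\mathcal M)\le2\mathcal R(\mathcal K)$.*

*Proof.* Interpolate linearly, spending time $\beta_t$ on step $t$ and remaining constant afterwards. This gives a path $\gamma$ on $[0,1]$ with the same coordinatewise maximum. By convexity, $\gamma(s')-\gamma(s)\in(s'-s)\mathcal K$ for $s<s'$.

Let $v_1,\dots,v_L\in\mathcal K/L$ be its increments along the grid of spacing $1/L$. Its maximum on the grid is
$$\gamma(0)+\Big(v_1+\big(v_2+\cdots+(v_L)^+\cdots\big)^+\Big)^+.$$
Alternating additivity and contraction bounds $\mathcal R$ of the set of all such vectors by $\mathcal R(\mathcal K)+L\cdot\mathcal R(\mathcal K)/L$. The grid error tends to zero uniformly as $L\to\infty$. $\blacksquare$

*Proof of Lemma 3.* For nonnegative vectors $z_i$ indexed by $J_i$, define
$$F(z)=\sum_{e\in E}\ \sum_{(t_i)_{i\in e}}c_e(\text{first class of }e\text{ under }t)\prod_{i\in e}z_i(t_i).$$
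Set $\sigma_i=0$ outside the thinned groups. Let $a_i$ put mass $(1+\sigma_i)\omega_i$ on the given slot of $i$, with $a_i=0$ for deleted classes. Then $F(a)=V$. Let $z$ range over the systems of vectors with masses $\omega_i$. Drawing slots independently shows that some placement of the original problem has value at least $F(z)$.

*A fixed point.* Define the averaged gradient
$$h_i(t)=\int_0^1\frac{\partial F}{\partial z_i(t)}\big((1-\theta)z+\theta a\big)\,d\theta,$$
so that $F(a)-F(z)=\sum_ih_i\cdot(a_i-z_i)$. It depends continuously on $z$. By Kakutani's theorem, we can choose $z$ so that each $z_i$ is supported on the maximizers of $h_i$. For this choice,
$$F(a)-F(z)\le\sum_i\sigma_i\omega_i\max_{t\in J_i}h_i(t).\tag{6}$$

*The form of $h$.* Fix $G\in\mathcal G$. Take a set $D$ occurring in the definition of $d_G$, and $j\in D$. Define three vectors indexed by $i\in G$, where $e=D\cup\{i\}$:
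$$u^D_i=c_e(i),\qquad v^{D,j}_i=\big(c_e(j)-c_e(i)\big)\mathbb 1[j<i],\qquad\bar v^{D,j}_i=\big(c_e(j)-c_e(i)\big)\mathbb 1[j>i].$$
Coordinates with $e\notin E$ are zero. Let $\mathcal K_G$ be the convex hull of all these vectors and $0$. It does not depend on $\sigma$. It has at most $4N^{r-1}$ generators, each of norm at most $2\sqrt{|G|}$, so $\mathcal R(\mathcal K_G)=O_r(\sqrt{|G|\log N})$.

Let $\mu(D,j,s)$ be the mass of the slot assignments to $D$ in which $j$ is first and occupies slot $s$. Mass is measured by the product of the vectors $(1-\theta)z_l+\theta a_l$ over $l\in D$, averaged over $\theta$. These masses total at most $2^{r-1}d_G$. For $t\in J_G$,
$$\big(h_i(t)\big)_{i\in G}=\sum_{D,j,s}\mu(D,j,s)\Big(u^D+\mathbb 1[s\le t]\,v^{D,j}+\mathbb 1[s<t]\,\bar v^{D,j}\Big).$$
Each indicator changes at most once as $t$ increases. This sequence is therefore $3\cdot2^{r-1}d_G$ times an admissible sequence for $\mathcal K_G$.

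Let $\mathcal M_G$ be the corresponding set of maxima, which contains $0$. The right side of (6) is at most
$$Z(\sigma)=3\cdot2^{r-1}\sum_{G\in\mathcal G}\omega_Gd_G\sup_{\psi\in\mathcal M_G}\sum_{i\in G}\sigma_i\psi_i\ \ge0.$$
Lemma 15 gives the required bound on $\mathbb EZ$.

*The case $r=2$.* Here $h=\frac12\nabla F(a+z)$. Start with $z$ representing any placement. While some class $i$ in slot $t_i$ has $\omega_i(\max_th_i(t)-h_i(t_i))>\zeta$, move it to a maximizer. Since $F$ is affine in each $z_i$, the move increases $F(a+z)$ by more than $2\zeta$. As $|F(a+z)|=O(W^2)$, the search stops after $O(W^2/\zeta)$ moves. At that point (6) holds with an additional term $N\zeta$. $\blacksquare$

### B. Proof of Lemma 9

Write $B=B(I)$ and $b_v=\sum_{u\in I}b_{uv}$. Let $s_v$ be the largest power of two $s\ge s_0$ such that
$$\sum_{u:\ |u-v|\le96s+16b_u}\min(b_u,s)\ \ge\ s^2/272,\tag{7}$$
and put $s_v=s_0$ if there is none. Any such $s$ is at most $272N$.

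Let $R_v$ be the least power of two that is at least $8(b_v+s_v)$. Divide the integers into dyadic blocks of length $R_v$. Let $J_v$ be the block containing $v$ together with its two neighbors. Group the classes that have the same interval.

*Counting.* For fixed $s$, the left side of (7), summed over $v$, is at most
$$\sum_u\min(b_u,s)(192s+32b_u+1)\le450\,sB.$$
So $O(B/s)$ classes satisfy (7). There are $O(\Lambda)$ possible values of $s$, and $B\le Ns_0$. Hence $\sum_vR_v=O(Ns_0\Lambda)$.

The lengths $R_v\ge s_0$ take $O(\Lambda)$ values. Each value $R$ gives at most $N/R+2$ groups, and at most three of them cover a given slot. This proves item 2.

If $J_u$ meets $J_v$, then $|u-v|\le4\max(R_u,R_v)$. Therefore $\sum_G|G|\Delta_G=O(\sum_vR_v)$. Moreover, $J_v$ meets the intervals of $O(R_v/R+1)$ groups of block length $R$. Thus
$$\sum_G\Delta_G=O\Big(\sum_vR_v/s_0+N\Lambda\Big)=O(N\Lambda).$$
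This proves item 3.

*Displacement.* Let $\pi$ be an optimal ranking of a thick set $S$. For now, identify each member of $S$ with its reference rank within $S$. The number $b_v$ remains an upper bound on the reference cost at $v$. Let
$$\phi(q)=|\{u\le q:\pi(u)>q\}|=|\{u>q:\pi(u)\le q\}|.$$
We say that the classes in these two sets **cross** $q$.

In any ranking of $S$, the number of predecessors of $v$ differs from $\sum_{u\in S\setminus\{v\}}w_{uv}$ by at most the cost at $v$. Moving $v$ to position $v$ in $\pi$ would give it cost at most $b_v+2\phi(v)$. By optimality, its cost in $\pi$ is no larger. Comparing $\pi$ with the reference gives
$$|\pi(v)-v|\le2b_v+2\phi(v).\tag{8}$$

*Bounding the crossings.* Suppose $\phi(v)\ge s_0$. Choose $q$ maximizing $\phi(q)-|q-v|/4$, and put $s=\phi(q)$. Then $s\ge\phi(v)$, $|q-v|\le4s$, and $\phi(u)\le s+|u-q|/4$ for all $u$. By (8),
$$|\pi(u)-u|\le2b_u+2s+|u-q|/2.$$
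If $u$ crosses $q$, then $|u-q|\le|\pi(u)-u|$, so its displacement is at most $4b_u+4s$.

Let $T=\{u:|\pi(u)-q|\le8s\}$, which has at most $17s$ members. Every member of $T$, and every class crossing $q$, satisfies $|u-q|\le20s+4b_u$. All of them therefore occur in
$$\Sigma=\sum_{u\in S:\ |u-v|\le24s+4b_u}\min(b_u,s).$$

If at least $s/2$ crossing classes have $b_u>s$, then $\Sigma\ge s^2/2$. Otherwise, $T$ contains at least $s/2$ classes crossing in each direction. Then $\pi$ and the reference disagree on at least $s^2/4$ pairs of $T$, and on each such pair their costs sum to $1$. Since $T$ is consecutive in $\pi$, the restriction of $\pi$ to $T$ is optimal. Hence
$$s^2/4\le2B(T)\le\sum_{u\in T}\min(b_u,17s)\le17\Sigma.$$
In both cases $\Sigma\ge s^2/68$.

*Returning to $I$.* By thickness, two members of $S$ whose ranks in $S$ differ by $\delta$ are at distance at most $\max(s_0,4\delta)$ in $I$. Rounding $s$ up to a power of two therefore gives a solution of (7). It follows that $\phi(v)\le s_v$. This also holds when $\phi(v)<s_0$.

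Place the class of $\pi$-rank $t$ in the slot given by the $t$-th smallest member of $S$. This realizes $\pi$. By (8) and thickness, the slot of $v$ is within $8(b_v+s_v)\le R_v$ of $v$, so it lies in $J_v$. This proves item 1. $\blacksquare$

## References

[1] B. Mazaheri, S. Jain and J. Bruck, "Expert graphs: Synthesizing new expertise via collaboration," arXiv, July 2021.

[2] B. Mazaheri, S. Jain, M. Cook and J. Bruck, "Omitted labels induce nontransitive paradoxes in causality," arXiv:2311.06840.

[3] P. C. Fishburn, "Induced binary probabilities and the linear ordering polytope: A status report," *Math. Social Sci.*, 1992.

[4] T. Christof and G. Reinelt, "Combinatorial optimization and small polytopes," *Top*, 1996.

[5] N. Ailon, M. Charikar and A. Newman, "Aggregating inconsistent information: Ranking and clustering," *J. ACM*, 2008.

[6] M. Ostovari and A. Zarei, "A better LP rounding for feedback arc set on tournaments," *Theoret. Comput. Sci.*, 2024.

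[7] M. Charikar, K. Makarychev and Y. Makarychev, "Integrality gaps for Sherali–Adams relaxations," *STOC*, 2009.

[8] C. Kenyon-Mathieu and W. Schudy, "How to rank with few errors," *STOC*, 2007. The recursion and running time quoted are from the full version.

[9] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[10] M. Karpinski and W. Schudy, "Faster algorithms for feedback arc set tournament, Kemeny rank aggregation and betweenness tournament," *ISAAC*, 2010.

[11] W. Fernandez de la Vega and C. Kenyon-Mathieu, "Linear programming relaxations of maxcut," *SODA*, 2007.

[12] N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski, "Random sampling and approximation of MAX-CSPs," *J. Comput. System Sci.*, 2003.

[13] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, 2007.

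[14] X. Bei and W. Wu, "The optimizer's windfall: Bounding hindsight gain under random restrictions," arXiv:2611.03468.

[15] I. Bender and R. Krauthgamer, "Optimal sample complexity for Max-Cut," arXiv:2611.03205.

[16] S. He, "Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound," arXiv:2611.00682.

[17] N. Alon, "Voting paradoxes and digraphs realizations," *Adv. Appl. Math.*, 2002.

[18] D. Coppersmith, L. Fleischer and A. Rudra, "Ordering by weighted number of wins gives a good ranking for weighted tournaments," *ACM Trans. Algorithms*, 2010.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.
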